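\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\def\b{\mathbf}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sat}{sat}

\title{Super-Exponential Convergence of Convolutional Neural Networks for Deep Sparse Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast ReLU convolutional neural networks (CNNs) can recover the features of a deep sparse coding model. Li, Feng and Zhou showed that CNNs whose depth and number of weights are linear in $K$ achieve the error $O(e^{-cK})$, up to a noise term. We improve this to $O(2^{-K^2/\lambda^2})$, where $\lambda$ is the sparsity, within the same budget of layers and weights and under fewer assumptions. The bound holds once $K$ exceeds a threshold that is cubic in $\lambda$ and logarithmic in the dimensions. Without noise, accuracy $\epsilon$ therefore needs only $O(\sqrt{\ln(1/\epsilon)})$ layers and weights. Our networks for a single dictionary are unrolled, in the sense that their weights are fixed polynomials in the entries of the dictionary. We prove that the quadratic exponent is optimal in this class: the best error with $L$ layers and $W\ge L^2$ weights is $W^{-\Theta(L^2)}$. We also obtain a layer-by-layer bound whose noise term does not grow with $K$, and we extend the quadratic exponent to all dictionaries with the null space property.
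\end{abstract}

\section{Introduction}

Sparse coding offers one of the few settings in which the features computed by a convolutional neural network (CNN) can be compared with a ground truth. One can then ask how many layers and weights are needed to extract these features to a given accuracy.

In its classical form, the problem is to explain an observation $\b y\in\RR^m$ by few columns of a dictionary $\b D\in\RR^{m\times d}$:
\[
(P_0^\varepsilon)\qquad \min_{\b x}\ \|\b x\|_0\quad\text{s.t.}\quad \|\b y-\b D\b x\|_2\le\varepsilon .
\]
Here $\|\b x\|_0$ counts the nonzero entries of $\b x$. Papyan et al.\ \cite{PRE} introduced a multilayer version with convolutional dictionaries and related its pursuit to the forward pass of a CNN. Sulam et al.\ \cite{SPRE} and Aberdam et al.\ \cite{ASE} developed further algorithms and guarantees for such models. We work with the formulation of Li, Feng and Zhou \cite{LFZ}, which allows general dictionaries and noise in every layer.

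\begin{defn}[Deep sparse coding \cite{LFZ}]
Let $\b D_j\in\RR^{d_{j-1}\times d_j}$, integers $1\le\lambda_j\le d_j$ and tolerances $\varepsilon_j\ge0$ be given for $j\in[J]:=\{1,\dots,J\}$. A sequence $\{\b x_j\}_{j=1}^J$ solves the problem $DSC_{0,\bm\lambda}^{\bm\varepsilon}$ for the observation $\b x_0:=\b y$ if
\[
\|\b x_{j-1}-\b D_j\b x_j\|_2\le\varepsilon_j,\qquad \|\b x_j\|_0\le\lambda_j,\qquad j\in[J].
\]
\end{defn}

The main theorem of \cite{LFZ} (Theorem 5 there) assumes a coherence condition on each $\b D_j$ and on the product $\b D_1\cdots\b D_J$. With $d_{J+1}:=d_0$, it gives a ReLU CNN of kernel size $s$ with
\begin{equation}\label{eq:budget}
\text{depth }O\Big(K\log_s\prod_{j=1}^{J+1}(d_{j-1}+d_j)\Big)\quad\text{and}\quad O\Big(K\sum_{j=1}^{J+1}(d_{j-1}+d_j)^2\Big)\text{ weights}
\end{equation}
whose outputs satisfy, for bounded solutions,
\begin{equation}\label{eq:old}
\|\tilde{\b x}_j-\b x_j\|_2\le C_1e^{-cK}+C_2\|\bm\varepsilon\|_\infty .
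\end{equation}
A layer-by-layer variant \cite[Theorem 6]{LFZ} drops the condition on the product, but its noise term grows exponentially with $K$. The rate $e^{-cK}$ is also the one used in the recent work \cite{LHFZK} on functional learning.

This rate comes from unrolling an iterative algorithm, an idea of Gregor and LeCun \cite{GL}. Chen et al.\ \cite{CLWY} proved exponential convergence for learned iterative soft thresholding (LISTA), and Liu et al.\ \cite{ALISTA} proved a matching lower bound for iterations of that form. Exponential rates under weaker conditions on the dictionary, with other nonlinearities, were obtained in \cite{XWGW,CAH,NA}. Superlinear convergence was proved in \cite{Hyper}, but with parameters chosen separately for each signal and with a lower bound on its nonzero entries. Bamberger et al.\ \cite{BHK} showed that two hidden ReLU layers reach any accuracy, without a bound on the width. We know of no earlier rate faster than exponential for ReLU networks of size polynomial in the dimensions that covers all incoherent dictionaries and all bounded sparse signals.

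We obtain such a rate by a different construction. A network of size independent of the accuracy first finds the significant part of the support. The least squares solution on this support can then be computed exactly, except for one division by a Gram determinant $t$. With $O(K)$ layers we find $q$ such that $|1-qt|\le2^{-K}$, and the identity
\begin{equation}\label{eq:binom}
1-(1-qt)^k=\sum_{j=1}^k(-1)^{j+1}\binom kj q^jt^j
\end{equation}
improves the relative error of the division to $2^{-Kk}$. We store $q$ through the digits of its logarithm, so that multiplying by $q^j$ costs no more, in order, than multiplying by $q$. Convolution then evaluates all $k\approx K/\lambda^2$ terms with a single set of weights.

{\bf Contributions:}
\begin{itemize}
\item Super-exponential rate: Within the budget \eqref{eq:budget}, we replace $e^{-cK}$ in \eqref{eq:old} by $2^{-K^2/\lambda_J^2}$, with explicit constants. Only the coherence condition on the product is needed (Theorem~\ref{thm:deep}).
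\item Stable layer-by-layer recovery: If only the individual dictionaries are incoherent, we obtain the same type of rate with a noise term independent of $K$ (Theorem~\ref{thm:layer}).
\item Optimality: We determine the order of the best exponent for CNNs whose weights depend polynomially on the dictionary (Theorem~\ref{thm:opt}).
\item General dictionaries: The exponent remains quadratic in $K$ whenever $\ell_1$ minimization recovers all sparse vectors in each layer (Theorem~\ref{thm:nsp}).
\end{itemize}

\section{Recovery conditions for the deep sparse feature model}

This section recalls the two conditions under which we work. A matrix is called normalized if its columns have unit $\ell_2$ norm. We write $\b D_{[i,j]}:=\b D_i\cdots\b D_j$ and $\b D_{[j]}:=\b D_{[1,j]}$, where an empty product is the identity.

\begin{defn}
The mutual coherence of a matrix $\b A$ with nonzero columns $\b a_i$ is
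\[
\mu(\b A):=\max_{i\ne j}\frac{|\b a_i^\top\b a_j|}{\|\b a_i\|_2\|\b a_j\|_2}.
\]
We denote by $\mathcal A(m,d,\mu)$ the set of normalized $\b A\in\RR^{m\times d}$ with $\mu(\b A)\le\mu$.
\end{defn}

\begin{assump}[Coherence condition]\label{as:coh}
Each $\b D_j$ is normalized, and $\gamma_j:=1-(2\lambda_j-1)\mu(\b D_j)>0$.
\end{assump}

This is the condition $\lambda_j<\frac12(1+1/\mu(\b D_j))$ under which uniqueness and stability are proved in \cite{LFZ}. For dictionaries with $d_j\ge2d_{j-1}$ it forces $\lambda_j=O(\sqrt{d_{j-1}})$. The next condition allows much larger sparsity.

\begin{assump}[Null space condition]\label{as:nsp}
Each $\b D_j$ is normalized, and there is $\tau_j\ge1$ such that
\begin{equation}\label{eq:nsp}
\|\b v_T\|_1-\|\b v_{T^c}\|_1+\tau_j^{-1}\|\b v\|_1\le\tau_j\|\b D_j\b v\|_2\qquad\text{for all }\b v\in\RR^{d_j},\ |T|\le\lambda_j .
\end{equation}
\end{assump}

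By compactness of the unit sphere, such a $\tau_j$ exists if and only if $\|\b v_T\|_1<\|\b v_{T^c}\|_1$ for all nonzero $\b v\in\ker\b D_j$ and all $|T|\le\lambda_j$. This null space property is equivalent to the recovery of all $\lambda_j$-sparse vectors by $\ell_1$ minimization \cite[Chapter 4]{FR}.

\section{Deep sparse feature extraction beyond the exponential rate}

We first fix the network model and then state the upper and lower bounds. All proofs are in the Appendix.

\subsection{Convolutional and unrolled networks}

We use the CNNs of \cite{LFZ}. The convolution of a filter $\b f\in\RR^s$ with $\b x\in\RR^n$ at stride $\nu$ is
\[
(\b f*_\nu\b x)_i=\sum_{k=1}^sf_kx_{(i-1)\nu+k},\qquad i=1,\dots,\lceil n/\nu\rceil,
\]
where $x_i:=0$ for $i>n$. Let $\sigma(x):=\max\{x,0\}$.

\begin{defn}[CNN]
A layer maps channels $(\b h_i)_i$ to channels $\big(\sigma(\sum_i\b f_{\ell,i}*_\nu\b h_i+b_\ell\b 1)\big)_\ell$. A block is a composition of layers that starts from one channel and omits $\sigma$ in its last layer. If the output channels of a block have length one, they may be read as one vector and passed to a new block. A CNN is a composition of blocks. Its depth is the number of layers, and its number of weights is the number of all filter entries and biases, zero or not.
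\end{defn}

As in \cite{LFZ}, the estimates $\tilde{\b x}_j$ are read from intermediate layers. The kernel size $s\ge2$ is fixed, and the constants in our $O(\cdot)$ bounds on depth and weights depend only on $s$, unless the model is declared fixed.

\begin{defn}[Unrolled CNN]
An unrolled CNN of degree $r$ is a family $\{\Phi_{\b A}\}$ of CNNs with a common architecture in which each filter entry and each bias is a fixed polynomial of degree at most $r$ in the entries of $\b A$.
\end{defn}

For example, soft thresholding iterations for a dictionary $\b A$ give unrolled CNNs of degree $2$, for any fixed step sizes, thresholds and momentum coefficients. The definition does not require the network to imitate any iteration.

\subsection{Super-exponential decay via ReLU-activated CNNs}

The first result recovers the deepest code from the product dictionary and then synthesizes the other codes. The additional parameter $N$ trades weights for accuracy at no cost in depth.

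\begin{thm}[Deepest code first]\label{thm:deep}
Suppose that $\b D_{[J]}$ has nonzero columns and that $\gamma:=1-(2\lambda_J-1)\mu(\b D_{[J]})>0$. Let $B>0$. For all integers $N\ge2$ and
\[
K\ge K_0:=\lambda_J^3+\lambda_J\log_2(d_0+d_J)
\]
there is a CNN with depth $O\big(K+\sum_{j=1}^J\log(d_{j-1}+d_j)\big)$ and $O\big(K(d_J^2+N)+\sum_{j=0}^Jd_j^2\big)$ weights with the following property. For every $\b y$ and every solution $\{\b x_j\}$ of $DSC_{0,\bm\lambda}^{\bm\varepsilon}$ with $\|\b x_J\|_\infty\le B$, its outputs satisfy
\[
\|\tilde{\b x}_j-\b x_j\|_2\le C_1N^{-K^2/\lambda_J^2}+C_2\|\bm\varepsilon\|_\infty,\qquad j\in[J].
\]
Let $\bm\Gamma$ be the diagonal matrix of column norms of $\b D_{[J]}$, and let $P:=\max\{1,\max_{i\le j}\|\b D_{[i,j]}\|_2\}$. Then one can take
\[
C_1=11\sqrt{\lambda_J}\,PB\|\bm\Gamma\|_2\|\bm\Gamma^{-1}\|_2,\qquad C_2=JP\big(1+11\sqrt{\lambda_J}\,P\|\bm\Gamma^{-1}\|_2/\gamma\big).
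\]
\end{thm}

For every $2\le N\le(d_0+d_J)^2$, this network stays within the budget \eqref{eq:budget}. The logarithms of the dimensions now enter the depth additively. Moreover, the exponent, $K_0$ and $C_1$ do not depend on $\gamma$, whereas the constant $c$ in \eqref{eq:old} can tend to zero with $\gamma$.

The second result treats the dictionaries one after another.

\begin{thm}[Layer by layer]\label{thm:layer}
Let Assumption~\ref{as:coh} hold and let $B>0$. For all integers $N\ge2$ and $K\ge\max_j\{\lambda_j^3+\lambda_j\log_2(d_{j-1}+d_j)\}$ there is a CNN with depth $O(JK)$ and $O\big(K\sum_{j=1}^J((d_{j-1}+d_j)^2+N)\big)$ weights with the following property. For every $\b y$ and every solution $\{\b x_j\}$ of $DSC_{0,\bm\lambda}^{\bm\varepsilon}$ with $\max_j\|\b x_j\|_\infty\le B$, its outputs satisfy $\supp\tilde{\b x}_j\subseteq\supp\b x_j$ and
\[
\|\tilde{\b x}_j-\b x_j\|_2\le\sum_{i=1}^j\kappa_i\cdots\kappa_j\big(BN^{-K^2/\lambda_i^2}+\varepsilon_i\big),\qquad \kappa_i:=\frac{11\sqrt{\lambda_i}}{\gamma_i},\qquad j\in[J].
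\]
\end{thm}

For comparison, the noise term in \cite[Theorem 6]{LFZ} is $C_2\|\bm\varepsilon\|_\infty\sum_{i\le j}e^{(2a^{J-i}-1/2)K}$ with $a>1$. In the noiseless case, the next corollary improves the size $O(\ln(1/\epsilon))$ of \cite[Corollary 7]{LFZ}.

\begin{cor}[Noiseless case]\label{cor:no}
In Theorem~\ref{thm:deep}, let $\bm\varepsilon=\b0$ and $0<\epsilon<C_1$. The choice $N=2$ and $K=\lceil K_0+\lambda_J\sqrt{\log_2(C_1/\epsilon)}\,\rceil$ gives $\|\tilde{\b x}_j-\b x_j\|_2\le\epsilon$ for all $j$. For a fixed model, the depth and the number of weights are $O(\sqrt{\ln(1/\epsilon)})$ as $\epsilon\to0$.
\end{cor}

\subsection{Optimality of the quadratic exponent}

For one fixed dictionary, the noiseless decoder extends to a continuous piecewise linear map. Some finite ReLU network computes such a map exactly \cite{ABMM}, although this construction runs through all $\binom d\lambda$ supports. This is why we keep the dependence on the dimensions explicit above. It also shows that a lower bound valid at all sizes must restrict how the weights depend on the dictionary.

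We therefore consider unrolled CNNs. It suffices to take $J=1$ and no noise. Define
\[
\mathcal E_r(L,W):=\inf_{\Phi}\ \sup_{\b A\in\mathcal A(m,d,\mu)}\ \sup_{\|\b x\|_0\le\lambda,\ \|\b x\|_\infty\le B}\|\Phi_{\b A}(\b A\b x)-\b x\|_2,
\]
where $\Phi$ ranges over the unrolled CNNs of degree $r$ with depth at most $L$ and at most $W$ weights.

\begin{thm}[Optimal rate of unrolled CNNs]\label{thm:opt}
Let $r\ge2$, $2\le\lambda\le d$ and $(2\lambda-1)\mu<1$. Suppose that some $\b A_0\in\mathcal A(m,d,\mu)$ has $\mu(\b A_0)<\mu$. Then, for all $L,W\ge1$,
\begin{equation}\label{eq:lower}
\mathcal E_r(L,W)\ge B\,(W+m)^{-CL^2},
\end{equation}
where $C$ depends only on $r$ and $\mu-\mu(\b A_0)$. Moreover, there are $c=c(s)>0$ and $L_0=L_0(s,m,d)$ such that
\begin{equation}\label{eq:twosided}
B\,W^{-2CL^2}\le\mathcal E_r(L,W)\le B\,W^{-cL^2/\lambda^2}\qquad\text{for all }L\ge L_0,\ W\ge L^2 .
\end{equation}
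\end{thm}

The depth never exceeds the number of weights. Hence, by \eqref{eq:lower}, an unrolled CNN needs $\Omega(\sqrt{\ln(1/\epsilon)/\ln\ln(1/\epsilon)})$ weights for accuracy $\epsilon$, which nearly matches Corollary~\ref{cor:no}.

\subsection{General dictionaries and activation functions}

Coherence is not essential for the quadratic exponent. It can be dropped at the price of larger, but still polynomial, constants.

\begin{thm}[Null space condition]\label{thm:nsp}
Let Assumption~\ref{as:nsp} hold and let $B>0$. For every integer $K\ge\max_j\tau_j^8\lambda_j^5(d_{j-1}+d_j)^3$ there is a CNN with depth $O(JK)$ and $O\big(K\sum_{j=1}^J(d_{j-1}+d_j)^2\big)$ weights with the following property. For every $\b y$ and every solution $\{\b x_j\}$ of $DSC_{0,\bm\lambda}^{\bm\varepsilon}$ with $\max_j\|\b x_j\|_\infty\le B$, its outputs satisfy
\[
\|\tilde{\b x}_j-\b x_j\|_2\le\sum_{i=1}^j\kappa_i\cdots\kappa_j\big(B2^{-K^2/\lambda_i^4}+\varepsilon_i\big),\qquad\kappa_i:=26\,\tau_i^3\sqrt{\lambda_i^3d_{i-1}},\qquad j\in[J].
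\]
\end{thm}

\begin{remark}
A leaky ReLU $\rho$ with negative slope $a\in(0,1)$ satisfies $\sigma(x)=(\rho(x)+a\rho(-x))/(1-a^2)$. All upper bounds therefore hold for $\rho$-activated CNNs, with twice as many channels and no additional error.
\end{remark}

\section{Conclusion}

We have shown that ReLU CNNs recover deep sparse features with an error exponent that is quadratic in their depth, and that this order is optimal among unrolled CNNs. These are results on expressive power in exact arithmetic. The networks use very large weights, and they save layers and parameters rather than arithmetic operations. We claim no improvement for $K$ below the stated thresholds. The best dependence on $\lambda$, in the thresholds and in the exponent, remains open.

\begin{thebibliography}{99}\small
\bibitem{ASE} A.~Aberdam, J.~Sulam, M.~Elad. Multi-layer sparse coding: the holistic way. \emph{SIAM J. Math. Data Sci.}, 2019.
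\bibitem{ABMM} R.~Arora, A.~Basu, P.~Mianjy, A.~Mukherjee. Understanding deep neural networks with rectified linear units. \emph{ICLR}, 2018.
\bibitem{BHK} S.~Bamberger, R.~Heckel, F.~Krahmer. Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836.
\bibitem{BMM} P.~Bartlett, V.~Maiorov, R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 1998.
\bibitem{Ber} S.~Berkowitz. On computing the determinant in small parallel time using a small number of processors. \emph{Inform. Process. Lett.}, 1984.
\bibitem{CLWY} X.~Chen, J.~Liu, Z.~Wang, W.~Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. \emph{NeurIPS}, 2018.
\bibitem{Hyper} X.~Chen, J.~Liu, Z.~Wang, W.~Yin. Hyperparameter tuning is all you need for LISTA. \emph{NeurIPS}, 2021.
\bibitem{CAH} M.~Colbrook, V.~Antun, A.~Hansen. The difficulty of computing stable and accurate neural networks: on the barriers of deep learning and Smale's 18th problem. \emph{PNAS}, 2022.
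\bibitem{FR} S.~Foucart, H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GL} K.~Gregor, Y.~LeCun. Learning fast approximations of sparse coding. \emph{ICML}, 2010.
\bibitem{FLZ} J.~Li, H.~Feng, D.-X.~Zhou. Approximation analysis of CNNs from a feature extraction view. arXiv:2210.09041.
\bibitem{LFZ} J.~Li, H.~Feng, D.-X.~Zhou. Convergence analysis for deep sparse coding via convolutional neural networks. arXiv:2408.05540.
\bibitem{LHFZK} J.~Li, S.~Huang, H.~Feng, D.-X.~Zhou, G.~Kutyniok. Sparse-aware neural networks for nonlinear functionals: mitigating the exponential dependence on dimension. arXiv:2604.06774.
\bibitem{ALISTA} J.~Liu, X.~Chen, Z.~Wang, W.~Yin. ALISTA: analytic weights are as good as learned weights in LISTA. \emph{ICLR}, 2019.
\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang, S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 2021.
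\bibitem{Mul} J.-M.~Muller. \emph{Elementary Functions: Algorithms and Implementation}, 3rd ed. Birkh\"auser, 2016.
\bibitem{NA} M.~Neyra-Nesterenko, B.~Adcock. NESTANets: stable, accurate and efficient neural networks for analysis-sparse inverse problems. \emph{Sampl. Theory Signal Process. Data Anal.}, 2023.
\bibitem{PRE} V.~Papyan, Y.~Romano, M.~Elad. Convolutional neural networks analyzed via convolutional sparse coding. \emph{J. Mach. Learn. Res.}, 2017.
\bibitem{SPRE} J.~Sulam, V.~Papyan, Y.~Romano, M.~Elad. Multilayer convolutional sparse modeling: pursuit and dictionary learning. \emph{IEEE Trans. Signal Process.}, 2018.
\bibitem{Tro} J.~Tropp. Greed is good: algorithmic results for sparse approximation. \emph{IEEE Trans. Inform. Theory}, 2004.
\bibitem{XWGW} B.~Xin, Y.~Wang, W.~Gao, D.~Wipf. Maximal sparsity with deep networks? arXiv:1605.01636.
\bibitem{Yar} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
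\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:upper} proves Theorems~\ref{thm:deep} and~\ref{thm:layer}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:opt}, and Appendix~\ref{app:nsp} proves Theorem~\ref{thm:nsp}.

\section{Upper bounds for incoherent dictionaries}\label{app:upper}

We begin with $J=1$. Let $\b A\in\RR^{m\times d}$ be normalized, let $1\le\lambda\le d$, and let $\b y=\b A\b x+\bm\xi$ with
\[
(\b x,\bm\xi)\in\XX(B,\lambda,\delta):=\{(\b x,\bm\xi):\|\b x\|_\infty\le B,\ \|\b x\|_0\le\lambda,\ \|\bm\xi\|_2\le\delta\}.
\]

\begin{thm}[One dictionary]\label{thm:one}
Let $\gamma:=1-(2\lambda-1)\mu>0$, $B>0$ and $\delta\ge0$. For all integers $N\ge2$ and $K\ge\lambda^3+\lambda\log_2(m+d)$ there is an unrolled CNN of degree $2$ with depth $O(K)$ and $O(m^2+K(d^2+N))$ weights such that, for all $\b A\in\mathcal A(m,d,\mu)$ and $(\b x,\bm\xi)\in\XX(B,\lambda,\delta)$,
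\[
\supp\Phi_{\b A}(\b y)\subseteq\supp\b x,\qquad\|\Phi_{\b A}(\b y)-\b x\|_2\le11\sqrt\lambda\,\big(BN^{-K^2/\lambda^2}+\delta/\gamma\big).
\]
\end{thm}

Put $\b E:=\b A^\top\b A-\b I$ and $\b g:=\b A^\top\b y$. For $S\subseteq[d]$, let $\b z$ be its indicator vector, $\b Z:=\operatorname{diag}(\b z)$, and $\b E_S$ the principal submatrix of $\b E$ on $S$. Set
\[
\b H_S:=\b I+\b E\b Z,\qquad t_S:=\det\b H_S=\det(\b I+\b E_S).
\]
Then $t_\emptyset=1$, and $0\le t_S\le1$ by Hadamard's inequality. If $t_S>0$, the least squares fit of $\b y$ on $S$ and its residual correlations are
\begin{equation}\label{eq:ls}
\b x^S:=\b Z\b H_S^{-1}\b g,\qquad\b r^S:=\b g-(\b I+\b E)\b x^S=(\b I-\b Z)\b H_S^{-1}\b g .
\end{equation}
In particular, $\b r^S$ vanishes on $S$. For $\b w\in[0,1]^d$ we write $\sat\b w:=\{i:w_i=1\}$.

\subsection{Elementary operations}

We view a layer with $c$ channels of length $n$ as an array of $n$ \emph{cells}, each holding a vector in $\RR^c$. Signed values pass through a ReLU layer as $v=\sigma(v)-\sigma(-v)$. The use of strides in the next lemma follows \cite{FLZ}.

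\begin{lem}[Operations on cells]\label{lem:cells}
A CNN can perform the following operations.
\begin{enumerate}
\item[(a)] Apply a fully connected ReLU network to every cell, with the depth and the order of the number of weights of that network.
\item[(b)] For $p$ a power of two, concatenate each group of $p$ consecutive cells into one cell, with $O(\log2p)$ layers and $O(c^2p^2)$ weights. If $p$ divides $n$, the sum or the entrywise maximum of each group takes $O(\log2p)$ layers and $O(c^2\log2p)$ weights.
\item[(c)] Given affine maps $\alpha_1,\dots,\alpha_n:\RR^c\to\RR^p$, turn a single cell $\b u$ into the array $\alpha_1(\b u),\dots,\alpha_n(\b u)$, with $O(\log2p)$ layers and $O(npc+p^2)$ weights.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), use stride $1$ and filters whose only nonzero entry is the first. For (b), merge neighboring cells with stride $2$, and repeat $\log_2p$ times. Concatenation doubles the number of channels each time, so the weights form a geometric sum. Sums and maxima keep $O(c)$ channels, since $\max\{a,b\}=a+\sigma(b-a)$. For (c), pad $p$ to a power of two and end the block with a layer whose $np$ channels list $\alpha_1(\b u),\dots,\alpha_n(\b u)$. In the next block, apply (b) to the resulting single channel.
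\end{proof}

Inside a cell we use two further facts. First, a continuous piecewise linear function of one variable with $n$ breakpoints is computed by one hidden layer of width $O(n)$. Second, for integers $a,l$ and $|v|\le M$,
\begin{equation}\label{eq:gate}
\b 1[a\ge l]\,v=\sigma\big(v+M(2a-2l+1)\big)-\sigma\big(M(2a-2l+1)\big).
\end{equation}
Thus we can multiply a bounded number by a bit. More generally, for any table $c(0),\dots,c(n)$ and $a\in\{0,\dots,n\}$,
\[
c(a)v=c(0)v+\sum_{l=1}^n\big(c(l)-c(l-1)\big)\b 1[a\ge l]\,v .
\]
This \emph{table multiplication} takes one hidden layer of width $O(n)$.

The entries of $\b E$ lie in $[-1,1]$, and $\|\b g\|_\infty\le\lambda B+\delta$. Hence the intended values in each of the finite computations below are bounded independently of $\b A$, $\b x$ and $\bm\xi$. We always take $M$ larger than this bound. Each multiplication by $\b E$ or $\b A^\top$ gets a layer of its own, and all other weights are independent of $\b A$. The resulting networks are therefore unrolled of degree $2$.

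\subsection{Least squares with a quadratic exponent}

The next lemma is a form of the Samuelson--Berkowitz recursion \cite{Ber}. It is arranged so that two real-valued signals are never multiplied together.

\begin{lem}[Division-free least squares]\label{lem:det}
There are fully connected ReLU networks of width $O(d)$ and depth $O(\lambda^2)$ that compute exactly
\[
(\b z,v)\mapsto t_Sv\qquad\text{and}\qquad(\b z,\b g,\b e)\mapsto t_S\,\b e^\top\b H_S^{-1}\b g .
\]
Here $\b z$ is the indicator of a set $S$ with $|S|\le\lambda$ and $t_S>0$, the inputs $v$ and $\b g$ range over given bounded sets, and $\b e$ is zero or a standard basis vector.
\end{lem}

\begin{proof}
Let $i_1<i_2<\cdots$ be the elements of $S$. The vector $\b e_h$ with entries
\begin{equation}\label{eq:eh}
(\b e_h)_i=\sigma\big(z_i-|z_1+\dots+z_i-h|\big)
\end{equation}
is the $i_h$-th basis vector if $h\le|S|$, and zero otherwise. In the latter case we put $i_h:=0$, so that always $i_h=\sum_ii\,(\b e_h)_i$. Let $S_h$ be the set with indicator $\b e_1+\dots+\b e_h$, and let $\b Z_h$ be the corresponding diagonal matrix. Put $p_h(X):=\det(\b I+X\b E_{S_h})$, with $p_0=1$.

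Starting from a formal power series $f_0(X)$, define a vector series $\b v_h$ and a scalar series $f_h$, for $h\in[\lambda]$, by
\begin{equation}\label{eq:berk}
\b v_h=f_{h-1}\b e_h-X\b Z_{h-1}\b E\b v_h,\qquad f_h=f_{h-1}+X\b e_h^\top\b E\b v_h .
\end{equation}
Let $h\le|S|$. Then $\b v_h$ is supported on $S_h$, its entry at $i_h$ is $f_{h-1}$, and on $S_h$ it solves $(\b I+X\b E_{S_h})\b v_h=f_h\b e_h$. Cramer's rule gives $f_{h-1}=f_hp_{h-1}/p_h$. For $h>|S|$ this relation is trivial. Hence $f_\lambda=p_\lambda f_0$.

In \eqref{eq:berk}, the $n$-th coefficients of $\b v_h$ and $f_h$ are obtained from the $n$-th coefficient of $f_{h-1}$ and the $(n-1)$-th coefficient of $\b v_h$. This takes one multiplication by $\b E$, multiplications by bits, and additions. So the coefficients of order at most $\lambda$ of $f_\lambda$ are computed from those of $f_0$ by $O(\lambda^2)$ layers of width $O(d)$. If $f_\lambda$ is a polynomial of degree at most $\lambda$, their sum is $f_\lambda(1)$.

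For the first map, take $f_0=v$. For the second, take
\[
f_0=\b e^\top(\b I+X\b E\b Z)^{-1}\b g=\sum_{n\ge0}\b e^\top(-\b E\b Z)^n\b g\,X^n ,
\]
whose first $\lambda+1$ coefficients take $O(\lambda)$ layers. Then $f_\lambda=\b e^\top\operatorname{adj}(\b I+X\b E\b Z)\b g$. This is a polynomial of degree at most $\lambda$, since at most $\lambda$ columns of the matrix depend on $X$. Its value at $X=1$ is $t_S\b e^\top\b H_S^{-1}\b g$.
\end{proof}

We next multiply by powers of an approximate reciprocal. The proof combines digit extraction \cite{BMM} with the classical shift-and-add method for logarithms \cite{Mul}. A continuous network cannot extract digits correctly everywhere. As in \cite{Yar,LSYZ}, we use shifted copies, and each copy reports a \emph{defect} that detects failure.

\begin{lem}[Powers of an approximate reciprocal]\label{lem:rec}
Let $\Lambda\ge1$, and let $N\ge2$, $K\ge\log_2\Lambda$ and $k\le2K$ be positive integers. There is a fully connected ReLU network $(t,o,j,v)\mapsto(v',\beta')$ with depth $O(K)$ and $O(KN)$ weights, in which $\beta'$ is a nonnegative function of $(t,o)\in\RR^2$, such that for every $t\in[e^{-\Lambda},1]$:
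\begin{enumerate}
\item[(a)] $\beta'=0$ for at least one $o\in\{0,1\}$;
\item[(b)] if $o\in\{0,1\}$ and $\beta'<1$, there is $q=q(t,o)$ with $0\le1-qt\le N^{-K}$ such that $v'=q^jv$ for all $j\in[k]$ and all $v$ in a given bounded set.
\end{enumerate}
\end{lem}

\begin{proof}
Let $b:=K+\lceil\log_2(2\Lambda)\rceil=O(K)$ and $\Delta:=2\Lambda N^{-b}\le N^{-K}$. One table multiplication gives $te^{\Lambda+o\Delta/2}=e^{\Delta a}$, where
\[
a:=\frac{\ln t+\Lambda}{\Delta}+\frac o2\in[0,N^b).
\]

We extract the base-$N$ digits of $\lfloor a\rfloor$ for $i=b-1,\dots,0$. Before step $i$ the network is meant to hold $\rho_i=e^{\Delta a_i}$, where $a_i\in[0,N^{i+1})$ is the remainder of $a$ modulo $N^{i+1}$. Let $\ell_i$ be the distance from $a_i$ to $\{N^i,2N^i,\dots,(N-1)N^i\}$. Since $\rho_i$ increases with $a_i$, there are continuous piecewise linear functions $\chi_i$ and $\psi_i\ge0$ with $O(N)$ breakpoints such that
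\[
\chi_i(\rho_i)=\lfloor a_i/N^i\rfloor\ \text{ if }\ell_i\ge\tfrac18,\qquad\psi_i(\rho_i)=1\ \text{ if }\ell_i\le\tfrac18,\qquad\psi_i(\rho_i)=0\ \text{ if }\ell_i\ge\tfrac14 .
\]
The network takes $\chi_i(\rho_i)$ as the digit and adds $N^i\chi_i(\rho_i)$ to a running sum. It obtains $\rho_{i-1}=\rho_ie^{-\Delta N^i\chi_i(\rho_i)}$ by table multiplication. Let $\beta':=\sum_i\psi_i(\rho_i)$.

If $\beta'<1$, induction on the steps shows that all digits are correct. If $a$ has distance at least $1/4$ from $\mathbb Z$, the same induction gives $\beta'=0$. The two values of $a$ differ by $1/2$, so (a) follows.

For (b), put $q:=e^{\Lambda+o\Delta/2-\Delta(\lfloor a\rfloor+1)}$. Then $qt\in[e^{-\Delta},1]$, so $0\le1-qt\le N^{-K}$. Moreover,
\[
q^j=e^{j(\Lambda+o\Delta/2-\Delta)}\,e^{-\Delta j\lfloor a\rfloor}.
\]
Multiplication by the first factor is a table multiplication indexed by $2j+o$. For the second factor, compute $j\lfloor a\rfloor$ by a table multiplication indexed by $j$. This integer has at most $b+k=O(K)$ digits $n_i$ in base $N$. They can be extracted one at a time, from the top, by piecewise linear functions with $O(N)$ breakpoints that are exact on integers. For each digit, multiply by $e^{-\Delta N^in_i}$ using a table.

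In total there are $O(K)$ layers of width $O(N)$ and two layers of width $O(k)$. We place each between two layers of width $O(1)$, which gives $O(KN)$ weights.
\end{proof}

Fix continuous piecewise linear functions $\phi,\psi:\RR\to[0,1]$, with at most four breakpoints, such that
\[
\phi=0\text{ on }(-\infty,\tfrac13],\quad\phi=1\text{ on }[\tfrac23,\infty),\qquad\psi=1\text{ on }[\tfrac13,\tfrac23],\quad\psi=0\text{ outside }(\tfrac14,\tfrac34).
\]
They act on vectors entrywise. The next lemma is the source of the quadratic exponent.

\begin{lem}[Least squares on an uncertain support]\label{lem:solve}
Let $\Lambda\ge1$, and suppose that $t_S\ge e^{-\Lambda}$ whenever $|S|\le\lambda$. Let $N\ge2$ and $K\ge\lambda^2+\log_2(\Lambda d)$ be integers. There is a CNN with depth $O(K)$ and $O(K(d^2+N))$ weights that maps a single cell $(\b w,\b g)$, where $\b w\in[0,1]^d$ and $\|\b w\|_0\le\lambda$, to a vector $\b u$ with
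\[
u_i\in\operatorname{conv}\big\{(1-\theta)x_i^S:\ 0\le\theta\le N^{-K^2/\lambda^2},\ \sat\b w\subseteq S\subseteq\supp\b w\big\},\qquad i\in[d].
\]
\end{lem}

\begin{proof}
Choose powers of two $k$ and $Q$ with $K/\lambda^2\le k\le2K/\lambda^2$ and $\lambda+1\le Q\le2\lambda$. By Lemma~\ref{lem:cells}(c), create one cell $(\b w,\b g,c,o,h,j)$ for each
\[
c\in\{0,\dots,Q-1\},\qquad o\in\{0,1\},\qquad h\in[Q],\qquad j\in[k],
\]
in lexicographic order. There are $2Q^2k\le16K$ cells, so this takes $O(Kd^2)$ weights. All cells then run the same fully connected network, which does the following.
\begin{enumerate}
\item It computes $\b z=\phi(Q\b w-c\b1)$ and $\beta''=\sum_i\psi(Qw_i-c)$. If $\beta''<1$, then $\b z$ is the indicator of a set $S$ with $\sat\b w\subseteq S\subseteq\supp\b w$. We describe the remaining steps in this case.
\item It computes $\b e_h$ and $i_h$ by \eqref{eq:eh}. By Lemma~\ref{lem:det} it computes $t_S$ and $t_S\b e_h^\top\b H_S^{-1}\b g=t_S\b e_h^\top\b x^S$. For $l=2,\dots,k$ it multiplies the latter number by $t_S$ if $j\ge l$, using Lemma~\ref{lem:det} and \eqref{eq:gate}. The result is $v=t_S^j\b e_h^\top\b x^S$. This takes $O(\lambda^2k)=O(K)$ layers of width $O(d)$.
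\item It keeps only $(t_S,o,j,v,i_h,\beta'')$ and applies Lemma~\ref{lem:rec} to obtain $(v',\beta')$. This takes $O(K)$ layers and $O(KN)$ weights.
\item It multiplies $v'$ by $(-1)^{j+1}\binom kj$ using a table, and then by the bits $(\b e_h)_i=\sigma(1-|i-i_h|)$. It outputs the resulting vector and the defect $\beta_{c,o}:=\beta'+\beta''\ge0$.
\end{enumerate}
By Lemma~\ref{lem:cells}(a), these weights are paid for only once. The defect does not depend on $(h,j)$. Summing over $(h,j)$ by Lemma~\ref{lem:cells}(b), and dividing the summed defect by $Qk$, leaves one cell $(\b u^{c,o},\beta_{c,o})$ for each pair $(c,o)$. If $\beta_{c,o}<1$, then \eqref{eq:binom} gives
\[
\b u^{c,o}=(1-\theta)\b x^S,\qquad0\le\theta=(1-qt_S)^k\le N^{-Kk}\le N^{-K^2/\lambda^2}.
\]

At least one of the $Q>\lambda$ intervals $(c/Q,(c+1)/Q)$ contains no entry of $\b w$, and for this $c$ we have $\beta''=0$. By Lemma~\ref{lem:rec}(a), some pair $(c^*,o^*)$ therefore has defect zero.

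Since $t_S\ge e^{-\Lambda}$, there is a constant $M$, independent of $\b A$, that bounds all $\|\b x^S\|_\infty$. Using Lemma~\ref{lem:cells}(b), output
\[
u_i:=\max_{c,o}\big(\min\{u_i^{c,o},M\}-2M\beta_{c,o}\big).
\]
The term for $(c^*,o^*)$ equals $u_i^{c^*,o^*}\ge-M$. Terms with defect at least $1$ are at most $-M$, whatever their cells have computed. Hence
\[
u_i^{c^*,o^*}\le u_i\le\max\{u_i^{c,o}:\beta_{c,o}<1\},
\]
which proves the claim.
\end{proof}

\subsection{Support identification and proofs of the upper bounds}

To find the support we use a continuous, division-free version of orthogonal matching pursuit. The estimates \eqref{eq:omp} below are a noisy form of its usual coherence analysis \cite{Tro}.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $T:=\supp\b x$, $\eta:=N^{-K^2/\lambda^2}$ and $\bar\delta:=\delta+\gamma\eta B>0$.

\emph{Step 1: determinants.} Let $|S|\le\lambda$. The eigenvalues $\zeta_i$ of $\b E_S$ sum to zero and satisfy $|\zeta_i|\le(\lambda-1)\mu\le1/2$ and $\sum_i\zeta_i^2\le\lambda(\lambda-1)\mu^2\le1/4$. Since $\ln(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le1/2$, we obtain
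\[
\tfrac34<e^{-1/4}\le t_S\le1 .
\]

\emph{Step 2: a test without false positives.} Let $S\subseteq T$, $\b h:=\b x-\b x^S$ and $R:=\|\b r^S\|_\infty$. Then $\b h$ is supported on $T$, and $\b r^S=(\b I+\b E)\b h+\b A^\top\bm\xi$. Put $a:=1-(\lambda-1)\mu\in[1/2,1]$, and let $i^*$ maximize $|h_i|$. Then
\begin{equation}\label{eq:omp}
|r^S_{i^*}|\ge a\|\b h\|_\infty-\bar\delta,\qquad|r_i^S|\le\lambda\mu\|\b h\|_\infty+\bar\delta\quad(i\notin T).
\end{equation}
Since $\lambda\mu/a=1-\gamma/a\le1-\gamma$, it follows that
\[
\|\b h\|_\infty\le2(R+\bar\delta),\qquad|r_i^S|\le(1-\gamma)R+2\bar\delta\quad(i\notin T).
\]
Define the scores
\[
\pi_i:=\min\Big\{1,\ \bar\delta^{-1}\sigma\big(|t_Sr_i^S|-(1-\gamma)\|t_S\b r^S\|_\infty-2\bar\delta\big)\Big\}.
\]
As $t_S\le1$, they vanish outside $T$. Call $S$ \emph{good} if $R<4\bar\delta/\gamma$. For a good set, $|x_i|=|h_i|\le10\bar\delta/\gamma$ for all $i\notin S$. If $S$ is not good, any index with $|r_i^S|=R$ lies outside $S$, and it has $\pi_i=1$ because $\gamma t_SR\ge3\bar\delta$.

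\emph{Step 3: the iteration.} Start from $\b w=\b0$ and repeat the following round $\lambda+1$ times. Compute $\b z=\phi(\b w)$ and $\beta=\sum_i\psi(w_i)$. Compute the scores from $\b z$ and $\b g$ by the network of Step 4, and update
\[
w_i\leftarrow\min\{1,\ 4w_i+\sigma(\pi_i-\beta)\}.
\]
The computed scores are at most $1$ even if $\b z$ is not binary, so they have no effect when $\beta\ge1$. If $\beta<1$, then $\b z$ is the indicator of a set $S$ with $\sat\b w\subseteq S\subseteq\supp\b w$. By Step 2 and induction, $\supp\b w\subseteq T$ throughout. The entries of $\b w$ never decrease.

If $\beta>0$, some $w_i$ lies in $(1/4,3/4)$ and is raised to $1$. If $\beta=0$ and $S$ is not good, an entry outside $S$ is raised to $1$. In both cases $\sat\b w$ grows, and this can happen at most $\lambda$ times. So in some round $\beta=0$ and $S$ is good. After that round $S\subseteq\sat\b w$. The final vector therefore satisfies
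\begin{equation}\label{eq:found}
\supp\b w\subseteq T,\qquad|x_i|\le10\bar\delta/\gamma\quad\text{for all }i\notin\sat\b w .
\end{equation}

\emph{Step 4: realization by a CNN.} Gather $\b y$ into one cell and compute $\b g$. This takes $O(\log2m)$ layers and $O(m^2+md)$ weights.

A round starts from the single cell $(\b w,\b g)$. Compute $\b z$ and the list $(i_h,\b e_h^\top\b g)_{h\le\lambda}$ with $O(\lambda)$ layers of width $O(d)$. Create $d$ cells, of which the $i$-th receives this list and $(i,w_i,g_i)$. By Lemma~\ref{lem:cells}(c), this takes $O(\lambda d^2)$ weights.

With $O(\lambda)$ layers, cell $i$ rebuilds $\b z$, the $i$-th basis vector, and the restriction of $\b g$ to $S\cup\{i\}$. The number $(\b H_S^{-1}\b g)_i$ depends on $\b g$ only through this restriction. So the cell can compute $t_S(\b H_S^{-1}\b g)_i$ by Lemma~\ref{lem:det}. It outputs this number together with $w_i$ and $g_i$, which are passed on unchanged whether or not $\b z$ is binary.

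Concatenate the cells and recompute $\b z$ and $\beta$. Now \eqref{eq:ls} gives $t_S\b r^S$, and the scores and the update take $O(\log2d)$ layers of width $O(d)$. One round has depth $O(\lambda^2+\log d)$ and $O((\lambda^2+\log d)d^2)$ weights. All rounds together have depth $O(K)$ and $O(Kd^2)$ weights.

\emph{Step 5: the output.} Apply Lemma~\ref{lem:solve} with $\Lambda=1$ to the final $(\b w,\b g)$, and let $\Phi_{\b A}(\b y):=\b u$. Then $\supp\b u\subseteq T$.

Consider any $S$ with $\sat\b w\subseteq S\subseteq\supp\b w$, and let $\b h$ and $i^*$ be as in Step 2. If $i^*\notin S$, then $\|\b h\|_\infty\le10\bar\delta/\gamma$ by \eqref{eq:found}. If $i^*\in S$, then $r^S_{i^*}=0$, and \eqref{eq:omp} gives $\|\b h\|_\infty\le2\bar\delta$. Hence, for $0\le\theta\le\eta$,
\[
|(1-\theta)x_i^S-x_i|\le|x_i^S-x_i|+\theta|x_i|\le10\bar\delta/\gamma+\eta B\le11(\eta B+\delta/\gamma).
\]
By convexity, the same bound holds for $|u_i-x_i|$. Since $\b u-\b x$ has at most $\lambda$ nonzero entries, the theorem follows.
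\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $\bm\xi_i:=\b x_{i-1}-\b D_i\b x_i$. For $0\le j\le J$,
\begin{equation}\label{eq:tel}
\|\b x_j-\b D_{[j+1,J]}\b x_J\|_2=\Big\|\sum_{i=j+1}^J\b D_{[j+1,i-1]}\bm\xi_i\Big\|_2\le JP\|\bm\varepsilon\|_\infty=:\delta .
\end{equation}
The matrix $\b A:=\b D_{[J]}\bm\Gamma^{-1}$ is normalized and has the same coherence as $\b D_{[J]}$. By \eqref{eq:tel} with $j=0$, we have $\b y=\b A\bm\Gamma\b x_J+\bm\xi$ with $(\bm\Gamma\b x_J,\bm\xi)\in\XX(\|\bm\Gamma\|_2B,\lambda_J,\delta)$. Theorem~\ref{thm:one} shows that $\tilde{\b x}_J:=\bm\Gamma^{-1}\Phi_{\b A}(\b y)$ satisfies
\[
\|\tilde{\b x}_J-\b x_J\|_2\le11\sqrt{\lambda_J}\,\|\bm\Gamma^{-1}\|_2\big(\|\bm\Gamma\|_2BN^{-K^2/\lambda_J^2}+\delta/\gamma\big).
\]
For $j=J,\dots,2$, append a block that gathers $\tilde{\b x}_j$ into one cell and outputs $\tilde{\b x}_{j-1}:=\b D_j\tilde{\b x}_j$. It has $O(\log2d_j)$ layers and $O(d_j^2+d_jd_{j-1})$ weights. By \eqref{eq:tel}, $\|\tilde{\b x}_j-\b x_j\|_2\le P\|\tilde{\b x}_J-\b x_J\|_2+\delta$, which is the stated bound.
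\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
Put $\tilde{\b x}_0:=\b y$ and $\Delta_0:=0$. If $\|\tilde{\b x}_{j-1}-\b x_{j-1}\|_2\le\Delta_{j-1}$, then $\|\tilde{\b x}_{j-1}-\b D_j\b x_j\|_2\le\varepsilon_j+\Delta_{j-1}$. Apply to $\tilde{\b x}_{j-1}$ the network of Theorem~\ref{thm:one} for $\b D_j$ with $\delta=\varepsilon_j+\Delta_{j-1}$. Its output $\tilde{\b x}_j$ is supported in $\supp\b x_j$. Since $\gamma_j\le1$,
\[
\|\tilde{\b x}_j-\b x_j\|_2\le\Delta_j:=\kappa_j\big(BN^{-K^2/\lambda_j^2}+\varepsilon_j+\Delta_{j-1}\big).
\]
Solving this recursion gives the error bound. The depths and the numbers of weights add up.
\end{proof}

\section{The optimal rate of unrolled CNNs}\label{app:lower}

For the lower bound we keep the input fixed and move the dictionary. Polynomial pieces are counted layer by layer, as in the VC-dimension bounds of \cite{BMM}.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
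Let $\b a_1,\b a_2$ be the first two columns of $\b A_0$. Write $\b a_2=\b a_1\sin\theta_0+\b b\cos\theta_0$ with a unit vector $\b b\perp\b a_1$. Let $\b A(\theta)$ be obtained from $\b A_0$ by replacing $\b a_2$ with $\b a_1\sin\theta+\b b\cos\theta$.

Put $\ell_0:=\mu-\mu(\b A_0)<1/3$ and $I:=[\theta_0,\theta_0+\ell_0]$. For $\theta\in I$ the second column moves by at most $\ell_0$, so $\b A(\theta)\in\mathcal A(m,d,\mu)$. In particular, $|\sin\theta|\le1/3$. The fixed observation $\b y:=B\b b/2$ equals $\b A(\theta)\b x(\theta)$, where
\[
\b x(\theta):=\frac B2\Big(-\tan\theta,\ \frac1{\cos\theta},\ 0,\dots,0\Big)^\top,\qquad\|\b x(\theta)\|_\infty\le B .
\]

Let $\Phi$ be an unrolled CNN of degree $r$ with depth $L$, $W$ weights and worst-case error $\epsilon$. Put $V:=W+m$, and note that $L\le V$. A layer has at most $W$ channels, each of length at most $\max\{m,W\}$, so it has at most $V^2$ neurons. Along $\b A(\theta)$, all weights are trigonometric polynomials in $\theta$ of degree at most $r$.

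Suppose that, on some interval and for the input $\b y$, all neurons of layer $l-1$ are trigonometric polynomials of degree at most $r(l-1)$. Then the pre-activations of layer $l$ have degree at most $rl$ there. Each either vanishes identically or has at most $2rl$ zeros in the interval. Cutting at these zeros gives at most $1+2rLV^2\le3rV^3$ subintervals, on each of which all neurons of layer $l$ are trigonometric polynomials of degree at most $rl$.

By induction, $I$ contains an interval $I'$ of length $\ell\ge\ell_0(3rV^3)^{-L}$ on which the second entry of $\Phi_{\b A(\theta)}(\b y)$ agrees with a trigonometric polynomial $f$ of degree at most $rL$. The trigonometric polynomial
\[
F(\theta):=1-\frac2Bf(\theta)\cos\theta
\]
has degree at most $n:=rL+1$. It satisfies $|F|\le2\epsilon/B$ on $I'$, while $F(\pi/2)=1$.

Take $2n+1$ points $\vartheta_i\in I'$ with spacing $\ell/(2n)$. Trigonometric Lagrange interpolation and the bound $|\sin(u/2)|\ge|u|/\pi$ for $|u|\le\pi$ give
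\[
1=\sum_iF(\vartheta_i)\prod_{j\ne i}\frac{\sin((\pi/2-\vartheta_j)/2)}{\sin((\vartheta_i-\vartheta_j)/2)}\le\frac{2\epsilon}B\,(2n+1)\Big(\frac{2\pi n}{\ell}\Big)^{2n}.
\]
Inserting the bounds on $\ell$ and $n$ yields $\epsilon\ge BV^{-CL^2}$ with $C=C(r,\ell_0)$. This bound decreases in $L$ and $W$, so \eqref{eq:lower} follows.

Now let $W\ge L^2$ and let $L$ be large. Then $W+m\le W^2$, which gives the lower bound in \eqref{eq:twosided}. For the upper bound, apply Theorem~\ref{thm:one} with $\delta=0$, $N=\lfloor W^{1/3}\rfloor$ and $K=\lfloor c_0L\rfloor$, where $c_0=c_0(s)\in(0,1]$ makes the depth at most $L$. The number of weights is $O(m^2+\sqrt W(d^2+W^{1/3}))$. If $L\ge L_0(s,m,d)$, then $K$ is admissible, the number of weights is at most $W$, and the error is at most
\[
11\sqrt\lambda\,BN^{-K^2/\lambda^2}\le BW^{-c_0^2L^2/(4\lambda^2)}.\qedhere
\]
\end{proof}

\section{From incoherence to the null space condition}\label{app:nsp}

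We now alternate Lemma~\ref{lem:solve} with gradient steps for a smoothed $\ell_1$ problem. Restarting a first-order method under a null space condition is the approach of \cite{CAH,NA}. Here the least squares steps limit the number of restarts to $\lambda$, whatever the accuracy.

\begin{proof}[Proof of Theorem~\ref{thm:nsp}]
By the recursion in the proof of Theorem~\ref{thm:layer}, it suffices to treat one normalized $\b A\in\RR^{m\times d}$ that satisfies \eqref{eq:nsp} with constants $\lambda$ and $\tau$. Put
\[
n:=m+d,\qquad\eta:=2^{-K^2/\lambda^4},\qquad\bar\delta:=\delta+\eta B .
\]
We construct a CNN with depth $O(K)$ and $O(Kn^2)$ weights whose error on $\XX(B,\lambda,\delta)$ is at most $26\tau^3\sqrt{\lambda^3m}\,\bar\delta$.

By \eqref{eq:nsp}, every $\lambda$-sparse $\b v$ satisfies $\|\b v\|_2\le\|\b v\|_1\le\tau\|\b A\b v\|_2$. Hence $t_S\ge\tau^{-2\lambda}$ for $|S|\le\lambda$. We use Lemma~\ref{lem:solve} with $\Lambda=1+2\lambda\ln\tau$, $N=2$, and $\lceil K/\lambda\rceil$ in place of $K$. This is allowed because $K\ge\tau^8\lambda^5n^3$, and it gives $\theta\le\eta$ in that lemma. We also let every cell carry $(\b y,\b w)$, so that these vectors remain available afterwards. Since $N=2$, one application then has depth $O(K/\lambda)$ and $O(Kn^2/\lambda)$ weights.

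Let $T:=\supp\b x$. We maintain $\b w\in[0,1]^d$ with $\supp\b w\subseteq T$, starting from $\b w=\b0$. Write $\omega:=\max_{i\notin\sat\b w}|x_i|$, where an empty maximum is zero. A round has three steps.

\emph{Step 1: least squares.} Compute $\b u$ from $(\b w,\b g)$ by Lemma~\ref{lem:solve}. Let $\sat\b w\subseteq S\subseteq T$. On $S$, the vector $\b x^S-\b x$ is the least squares fit of $\b A\b x_{T\setminus S}+\bm\xi$. Off $S$, its entries are at most $\omega$ in modulus. Thus $\|\b x^S-\b x\|_\infty\le\tau(\lambda\omega+\bar\delta)$, and so
\begin{equation}\label{eq:u}
\supp\b u\subseteq T,\qquad\|\b u-\b x\|_\infty\le\tau(\lambda\omega+\bar\delta)+\eta B\le2\tau\lambda(\omega+\bar\delta).
\end{equation}
The network also computes $\rho:=\|\b y-\b A\b u\|_1+\bar\delta>0$. It satisfies
\begin{equation}\label{eq:rho}
\|\b u-\b x\|_2\le\tau\rho,\qquad\rho\le\sqrt m\,(\|\b u-\b x\|_1+2\bar\delta)\le4\tau\lambda^2\sqrt m\,(\omega+\bar\delta).
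\end{equation}

\emph{Step 2: gradient descent.} Let $G(\b v):=\|\b v\|_1+\tau\|\b A\b v-\b y\|_1=\|\b P\b v-\b p\|_1$, where $\b P$ stacks $\b I$ on $\tau\b A$, and $\b p$ stacks $\b0$ on $\tau\b y$. Then $\|\b P\|_2^2\le\tau^2n$. With $\b h=\b v-\b x$, the triangle inequality and \eqref{eq:nsp} give
\begin{equation}\label{eq:sharp}
G(\b v)-G(\b x)\ge\|\b h_{T^c}\|_1-\|\b h_T\|_1+\tau\|\b A\b h\|_1-2\tau\|\bm\xi\|_1\ge\tau^{-1}\|\b h\|_1-2\tau\sqrt m\,\bar\delta .
\end{equation}

Put $\alpha:=(16\tau^2\lambda^2n\sqrt m)^{-1}$. Define $\tilde G$ by replacing each of the $n$ absolute values $|a|$ in $G$ with the Huber function, which equals $a^2/(2\alpha\rho)$ for $|a|\le\alpha\rho$ and $|a|-\alpha\rho/2$ otherwise. Then $\tilde G$ is convex, $0\le G-\tilde G\le n\alpha\rho/2$, and $\nabla\tilde G$ is Lipschitz with constant $\ell:=\tau^2n/(\alpha\rho)$. The gradient step of size $1/\ell$ is
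\[
\b v^+=\b v-\frac1{\tau^2n}\b P^\top\max\big\{-\alpha\rho,\ \min\{\alpha\rho,\ \b P\b v-\b p\}\big\},
\]
with entrywise maximum and minimum. As a function of $(\b v,\b y,\rho)$, it takes $O(1)$ layers of width $O(n)$. Smoothness and convexity give the standard inequalities
\[
\tilde G(\b v^+)\le\tilde G(\b v),\qquad\tilde G(\b v^+)-\tilde G(\b x)\le\tfrac\ell2\big(\|\b v-\b x\|_2^2-\|\b v^+-\b x\|_2^2\big).
\]
Run $k:=\lceil\tau^4/\alpha^2\rceil=O(K/\lambda)$ steps from $\b u$, and call the result $\b v$. Summing these inequalities and using \eqref{eq:rho}, we get $\tilde G(\b v)-\tilde G(\b x)\le\ell\tau^2\rho^2/(2k)\le n\alpha\rho/2$. Hence $G(\b v)-G(\b x)\le n\alpha\rho$. By \eqref{eq:sharp} and \eqref{eq:rho},
\[
\|\b v-\b x\|_\infty\le\zeta:=\tau n\alpha\rho+2\tau^2\sqrt m\,\bar\delta\le\tfrac14(\omega+\bar\delta)+2\tau^2\sqrt m\,\bar\delta .
\]

\emph{Step 3: update.} The number $\zeta$ is an affine function of $\rho$, so the network can set
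\[
w_i\leftarrow\max\big\{w_i,\ \min\{1,\ \bar\delta^{-1}\sigma(|v_i|-\zeta)\}\big\}.
\]
This keeps $\supp\b w\subseteq T$, and it sets $w_i=1$ whenever $|x_i|\ge2\zeta+\bar\delta$. Since $2\zeta+\bar\delta\le\omega/2+6\tau^2\sqrt m\,\bar\delta$, the set $\sat\b w$ grows whenever $\omega\ge12\tau^2\sqrt m\,\bar\delta$.

The number $\omega$ never increases, and it is zero once $\sat\b w=T$. So after $\lambda$ rounds, $\omega\le12\tau^2\sqrt m\,\bar\delta$. Perform Step 1 once more and output $\b u$. By \eqref{eq:u},
\[
\|\b u-\b x\|_2\le2\tau\lambda^{3/2}(\omega+\bar\delta)\le26\tau^3\sqrt{\lambda^3m}\,\bar\delta .
\]
Each round has depth $O(K/\lambda)$ and $O(Kn^2/\lambda)$ weights, which gives the stated size.
\end{proof}

\end{document}
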